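\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Xo}{\mathring{X}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sint}{{\textstyle\sum\!\int}\,}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Geometric Averages of Positive Definite Matrices\\ under Isotropic Noise of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the finite-sample error of the canonical geometric average (Karcher mean) of positive definite matrices under isotropic noise, for every sample size, every dimension and arbitrary noise eigenvalues. The error is measured up to scale, in Hilbert's projective metric truncated at one, and the upper and lower bounds agree up to absolute constants. When the error is small, the average behaves like a self-normalized sum: curvature replaces the sample size by a denominator that grows with the noise. For isotropic samples this gives a necessary and sufficient condition for consistency up to scale, which allows Cauchy tails in the log domain, and a central limit theorem with no restriction on the noise level. For $n$ isotropic lognormal matrices of dispersion $\sigma$, the risk has the minimax order $\min(1,\sigma)/\sqrt n$, whereas the worst-case risk of the log-Euclidean average is at least of order $\min(1,\sigma/\sqrt n)$. For bounded anisotropic noise we prove an upper bound and a linear approximation under a spectral gap condition, with logarithmic factors in the dimension.
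\end{abstract}

%========================================================================
\section{Introduction}

The geometric average of positive numbers is an ordinary average in the log domain. Its error is therefore proportional to the spread of the logarithms, and it does not converge at all if they have a Cauchy distribution. For $p\times p$ positive definite (PD) matrices there are two common versions of this average. The log-Euclidean average \citep{Arsigny:2006} is again an ordinary average of logarithms. The canonical geometric average, or Karcher mean \citep{Moakher:2005}, is the Fr\'echet average for the affine-invariant metric and is defined only implicitly.

\citet{Schwartzman:2014} proposed to address the choice of average (see also \citealp{Dryden:2009}) through sampling variability. He showed that both averages are asymptotically lognormal, identified a curvature matrix $K$ in the limiting covariance of the canonical one, and derived confidence regions (CRs). He found the two averages indistinguishable in diffusion tensor data and favored the log-Euclidean average, which is cheaper. His limit theorems keep the distribution and the dimension fixed. They leave open how accurate the canonical average is for a given sample size $n$, how large $n$ must be for the limit to apply, and whether the curvature ever makes a substantial difference.

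This paper answers these questions for isotropic noise, that is, noise with uniformly distributed eigenvectors and arbitrary eigenvalues. The determinant of either average is a scalar geometric average, so only the {\em shape} (the matrix up to scale) is at issue. Let $S$ be the sum of the traceless log-residuals. At the identity, the shape error of the log-Euclidean average is $S/n$. We show that the shape error of the canonical average is approximately
\[
S/\kappa, \qquad \kappa \asymp n + \sum_{i=1}^n \big(\text{mean absolute eigenvalue of the $i$th log-residual}\big).
\]
The approximation holds in operator norm as soon as the largest residual is a small fraction of $\kappa$. When this condition fails, the error is bounded away from zero with a fixed positive probability. All constants are absolute.

Since $S$ and $\kappa$ grow together, the error saturates as the noise increases. For isotropic lognormal data, a number of observations that depends on neither the dimension nor the dispersion determines the shape to any given accuracy, and no estimator has a worst-case risk smaller by more than a constant factor. The log-Euclidean average needs a sample size at least proportional to the variance. We also obtain the exact condition for the weak law of large numbers for the shape, and a central limit theorem (CLT) that is uniform in the noise level. Saturation persists for bounded anisotropic noise with a spectral gap, up to logarithms of $p$.

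General finite-sample bounds for Fr\'echet averages in nonpositive curvature \citep{LeGouic:2023,Schotz:2026,Boukhateb:2026} say that the mean squared error is at most the variance divided by $n$, up to a constant that the last of these papers reduces to one. Such bounds grow with the noise and concern the Riemannian distance, a Frobenius norm. That negative curvature lowers the asymptotic variance is visible in the CLT of \citet{Bhattacharya:2005}. It was emphasized by \citet{Pennec:2019}, whose finite-sample expansions are for concentrated distributions. \citet{Lee:2025} proved that the Kolmogorov--Feller tail condition suffices for the weak law for symmetric distributions on noncompact symmetric spaces. Our criterion shows that it is not necessary on the PD matrices of unit determinant.

The closest sharp results concern the scatter estimator of \citet{Tyler:1987}. Its optimal operator norm error was found by \citet{Lau:2025}, who removed logarithmic factors from the bound of \citet{Franks:2020}. That error bound is the limiting case of our Theorem~\ref{thm:linear} in which each observation has one infinitely large eigenvalue.

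The proofs start from a resolvent formula for the estimating equation, whose nonlinear terms grow with the noise no faster than its linear term. Two further ideas have precedents. We pass from low-rank test matrices to a spectral gap by a dyadic decomposition, in the manner of \citet{Bilu:2006}. We then solve a constrained problem and use equivariance and concentration of measure to show that the constraint is inactive; \citet{He:2026} use this kind of localization for tensor-normal likelihoods.

Section~\ref{sec:error} states the main theorems and Section~\ref{sec:consequences} their statistical consequences. Anisotropic noise is treated in Section~\ref{sec:aniso}, and Section~\ref{sec:discussion} is a discussion. Appendix~\ref{sec:aux} contains auxiliary results and Appendix~\ref{sec:proofs} the proofs.

%========================================================================
\section{The finite-sample error of the canonical geometric average}
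\label{sec:error}

\subsection{Shape and scale}

Let $p\ge2$ and $q=p(p+1)/2$. Write $\Sym(p)$ for the real symmetric matrices and $\Sym_0(p)$ for the traceless ones, a space of dimension $q-1\in[p^2/2,p^2]$. The Frobenius inner product and norm are $\langle A,B\rangle$ and $|A|$, and the operator norm is $\|A\|$. For $A\in\Sym(p)$ put
\[
A^\circ=A-\frac{\tr A}{p}I,\qquad \abs(A)=(A^2)^{1/2},\qquad \osc(A)=\lambda_{\max}(A)-\lambda_{\min}(A).
\]
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

The canonical geometric average $\Xo$ of PD matrices $X_1,\dots,X_n$ is the unique PD solution of
\begin{equation}
\label{eq:karcher}
\sum_{i=1}^n\log\big(\Xo^{-1/2}X_i\Xo^{-1/2}\big)=0,
\end{equation}
and it is equivariant under congruence \citep{Moakher:2005}. The log-Euclidean average is $X_{\rm LE}=\exp(n^{-1}\sum_i\log X_i)$. Given a PD center $M$, define
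\[
Y_i=\big[\log(M^{-1/2}X_iM^{-1/2})\big]^\circ,\qquad S=\sum_{i=1}^nY_i,\qquad \Theta=\big[\log(M^{-1/2}\Xo M^{-1/2})\big]^\circ .
\]
Multiplying the observations by positive scalars multiplies $\Xo$ by a scalar, and $\det\Xo=\prod_i(\det X_i)^{1/n}$. Hence $e^\Theta$ is the canonical average of $e^{Y_1},\dots,e^{Y_n}$. We measure the error in shape by Hilbert's projective metric $\dH(A,B)=\osc\log(B^{-1/2}AB^{-1/2})$, so that
\[
\|\Theta\|\le\dH(\Xo,M)\le2\|\Theta\|.
\]
A small value means that, up to a common factor, every quadratic form $z'Mz$ is estimated with small relative error.

\subsection{Isotropic samples and their curvature}

\begin{defn}
The sample is {\em isotropic about $M$} if $Y_i=U_i\Lambda_iU_i'$, where $U_1,\dots,U_n$ are independent Haar orthogonal matrices, independent of the traceless diagonal matrices $\Lambda=(\Lambda_1,\dots,\Lambda_n)$.
\end{defn}

The $\Lambda_i$ may be deterministic, dependent or without moments. Examples are Wishart samples with scale matrix $M$, Riemannian Gaussian samples \citep{Said:2017}, and samples from the Type II lognormal distribution $LN_{II}(M,s^2I_q)$ of \citet{Schwartzman:2014}. In the last case $\log(M^{-1/2}X_iM^{-1/2})$ is $s$ times a standard normal vector of the Euclidean space $\Sym(p)$.

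Let $\varphi(x)=(x/2)\coth(x/2)$, with $\varphi(0)=1$. For $Y\in\Sym(p)$ with eigenvalues $y_j$, let $H_Y$ be the operator on $\Sym(p)$ that multiplies the $(j,k)$ entry in an eigenbasis of $Y$ by $\varphi(y_j-y_k)$. It is self-adjoint, fixes $I$ and preserves $\Sym_0(p)$. This is the classical Hessian of half the squared canonical distance, and its expectation is Schwartzman's $K$.\footnote{There $K$ is expanded in powers of the Kronecker difference $Y\ominus Y$. The series is $\varphi(x)=1+x^2/12-x^4/720+\cdots$; the arXiv version prints the quartic term with a plus sign. It converges only for $|x|<2\pi$, so the closed form is needed here.} Put $H=\sum_iH_{Y_i}$.

Conjugation by $O(p)$ acts irreducibly on $\Sym_0(p)$. By Schur's lemma, for an isotropic sample $\E(H_{Y_i}\mid\Lambda)$ is a scalar $\kappa_i$ on this space. Taking traces gives
\[
\kappa_i=1+\frac1{q-1}\sum_{j<k}\big[\varphi(\lambda_{ij}-\lambda_{ik})-1\big],
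\]
where $\lambda_{ij}$ are the diagonal entries of $\Lambda_i$. The error is governed by three numbers:
\begin{equation}
\label{eq:params}
\kappa=\sum_{i=1}^n\kappa_i,\qquad v^2=\frac1p\sum_{i=1}^n|\Lambda_i|^2,\qquad b=\max_i\|\Lambda_i\|.
\end{equation}
Let $a_i=p^{-1}\sum_j|\lambda_{ij}|$. Since $\max(1,|x|/2)\le\varphi(x)\le1+|x|/2$ and $p^2a_i/2\le\sum_{j<k}|\lambda_{ij}-\lambda_{ik}|\le p(p-1)a_i$,
\begin{equation}
\label{eq:kappa}
\max(1,a_i/4)\le\kappa_i\le1+a_i,\qquad v^2\le b\sum_ia_i\le4b\kappa .
\end{equation}

\subsection{The order of the error and a linear approximation}

\begin{thm}
\label{thm:order}
For every $n\ge1$, $p\ge2$ and every sample isotropic about $M$,
\[
c\min\Big\{1,\frac{v+b}{\kappa}\Big\}\le\E\Big[\min\big\{1,\dH(\Xo,M)\big\}\Bigm|\Lambda\Big]\le C\min\Big\{1,\frac{v+b}{\kappa}\Big\}.
\]
\end{thm}

For comparison, $\dH(X_{\rm LE},I)=\osc(S)/n$ when $M=I$, and the proof shows that $\|S\|$ has order $v+b$. Up to constants, the whole effect of curvature is to replace $n$ by $\kappa$. The upper bound comes from the following more precise statement.

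\begin{thm}
\label{thm:linear}
Let the sample be isotropic about $M$, let $r\ge1$, and suppose that $\eps=(rb/\kappa)^{1/2}\le c$. Put $\rho=\sqrt r\,v+rb$. Then, given $\Lambda$, with probability at least $1-e^{-rp}$,
\[
\|S\|\le C\rho,\qquad \|\kappa\Theta-S\|\le C\eps\rho,\qquad |\kappa\Theta-S|\le C\sqrt\eps\,|S|.
\]
\end{thm}

Two examples show the range of these results. Suppose first that all the $\Lambda_i$ are equal and $a_i$ is comparable to $b$, so that the noise is spread over many eigenvalues. Then $b/\kappa$ is at most of order $1/n$, and the error has order $\min(1,b)/\sqrt n$ in every dimension.

Suppose next that $M=I$ and $X_i=I+(e^t-1)z_iz_i'$, with $z_i$ independent and uniform on the unit sphere. As $t\to\infty$, $\kappa\sim nt/(p+2)$, $b\le t$ and $v\le t\sqrt{n/p}$. If $n\ge Crp$, Theorem~\ref{thm:linear} and Fatou's lemma give $\|\Theta\|\le C\sqrt{rp/n}$ for infinitely many integers $t$, with probability at least $1-e^{-rp}$. Now $t^{-1}\log(G^{-1/2}X_iG^{-1/2})$ tends to the projection onto $G^{-1/2}z_i$, locally uniformly in $G$. So every PD limit point of $e^\Theta$ solves Tyler's equation, whose solution is almost surely unique up to scale \citep{Kent:1988}. This recovers Theorem~1.1 of \citet{Lau:2025}.

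%========================================================================
\section{Consistency, confidence regions and optimality}
\label{sec:consequences}

\subsection{The law of large numbers}

\begin{cor}
\label{cor:lln}
\begin{enumerate}
\item[(a)] For any sequence of isotropic samples, of any sizes and dimensions, $\dH(\Xo,M)\to0$ in probability if and only if $b/\kappa\to0$ in probability.
\item[(b)] Let $p$ be fixed and let $X_1,X_2,\dots$ be i.i.d. and isotropic about $M$, with $\xi=\|Y_1\|$ not almost surely zero. Then $\dH(\Xo,M)\to0$ in probability as $n\to\infty$ if and only if $x\mapsto\E[\xi;\xi\le x]$ is slowly varying at infinity.
\end{enumerate}
\end{cor}

The condition in (b) includes Cauchy tails $\P(\xi>x)\sim1/x$, for which the Kolmogorov--Feller condition $x\P(\xi>x)\to0$ fails. In that case $v+b$ has order $n$ and $\kappa$ has order $n\log n$. The shape of the canonical average converges at rate $1/\log n$, while that of the log-Euclidean average is inconsistent at $M=I$.

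\subsection{A confidence region for the shape}

Let $\hat\kappa$ and $\hat v$ be computed as in \eqref{eq:params} from the eigenvalues of the observed residuals $[\log(\Xo^{-1/2}X_i\Xo^{-1/2})]^\circ$.

\begin{cor}
\label{cor:clt}
Consider a sequence of isotropic samples, of any dimensions, with $v>0$ and $b/v\to0$ in probability. Fix $m$, and for each sample let $A_1,\dots,A_m$ be nonrandom orthonormal elements of $\Sym_0(p)$. Then
\[
\frac{\kappa}{v}\sqrt{\frac{q-1}{p}}\;\big(\langle A_1,\Theta\rangle,\dots,\langle A_m,\Theta\rangle\big)\Rightarrow N(0,I_m),
\]
and the same holds with $\hat\kappa,\hat v$ in place of $\kappa,v$.
\end{cor}

For fixed $p$ we may take $m=q-1$. The shape of $\Xo$ is then asymptotically lognormal of Type II, and the CR
\[
\Big\{M:\ (q-1)\,\hat\kappa^2\,\big|[\log(M^{-1/2}\Xo M^{-1/2})]^\circ\big|^2\le p\,\hat v^2\,\chi^2_{q-1,1-\alpha}\Big\}
\]
has asymptotic coverage $1-\alpha$. The hypothesis $b/v\to0$ is unchanged when all residuals are multiplied by a common factor. The dispersion may therefore grow arbitrarily fast with $n$.

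\subsection{The choice of average for lognormal data}

For an i.i.d. sample from $LN_{II}(M,s^2I_q)$, the operator norm of a residual has order $\sigma=s\sqrt p$. For a PD-valued estimator $\hat M$ define the worst-case risk
\[
\mathcal R(\hat M)=\sup_M\E_M\min\{1,\dH(\hat M,M)\}.
\]

\begin{thm}
\label{thm:minimax}
In this model, for all $n\ge1$, $p\ge2$ and $\sigma>0$,
\[
c\,\frac{\min(1,\sigma)}{\sqrt n}\le\inf_{\hat M}\mathcal R(\hat M)\le\mathcal R(\Xo)\le C\,\frac{\min(1,\sigma)}{\sqrt n},
\qquad
\mathcal R(X_{\rm LE})\ge c\min\Big(1,\frac{\sigma}{\sqrt n}\Big).
\]
The infimum includes estimators that use the value of $\sigma$.
\end{thm}

%========================================================================
\section{Anisotropic noise}
\label{sec:aniso}

Without isotropy the expected Hessian need not be scalar, and its smallest eigenvalue takes the place of $\kappa$.

\begin{thm}
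\label{thm:aniso}
Let $Y_1,\dots,Y_n$ be independent, with $\E Y_i=0$ and $\|Y_i\|\le\beta$. Let $\gamma$ be the smallest eigenvalue of $\mathcal K=\E H$ on $\Sym_0(p)$. For $\alpha\in(0,1)$ put
\[
\omega=\frac{n+\|\sum_i\E\abs(Y_i)\|}{\gamma},\qquad \ell=\log\frac{2p}{\alpha},\qquad \eta=\Big(\frac{\omega^3\ell^5\beta}{\gamma}\Big)^{1/2}.
\]
If $\eta\le c$, then with probability at least $1-\alpha$,
\[
\dH(\Xo,M)\le C\Big(\frac{\omega\ell^3\beta}{\gamma}\Big)^{1/2},\qquad |\Theta-\mathcal K^{-1}S|\le C\eta\,|\mathcal K^{-1}S|.
\]
\end{thm}

For i.i.d. data, $\mathcal K^{-1}S$ has the covariance $K^{-1}\Sigma K^{-1}/n$ of \citet{Schwartzman:2014}, restricted to $\Sym_0(p)$. As an example, suppose that the covariance of $Y_i$ is at least $\sigma^2/p$ times the identity on $\Sym_0(p)$ and that $\beta=a\sigma$. Summing over an orthonormal basis gives $\E|Y_iB-BY_i|^2\ge\sigma^2|B|^2$ for $B\in\Sym_0(p)$. Since $\varphi(x)\ge x^2/(4\beta)$ for $|x|\le2\beta$, we get $\gamma\ge n\max\{1,\sigma/(4a)\}$, hence $\omega\le1+4a^2$ and $\beta/\gamma\le4a^2/n$. With constants depending only on $a$, the error is at most of order $(\ell^3/n)^{1/2}$ once $n$ exceeds a multiple of $\ell^5$, whatever the value of $\sigma$.

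%========================================================================
\section{Discussion}
\label{sec:discussion}

For small isotropic noise, $\kappa/n\le1+b^2/3$ and curvature hardly matters. This is in line with the empirical comparison of \citet{Schwartzman:2014}. For large noise, Theorem~\ref{thm:minimax} shows that the risks of the two averages can differ by an unbounded factor. A geometric explanation is that distant observations act on the canonical average mainly through their directions and relative distances, like the weighted configurations at infinity of \citet{Kapovich:2009}.

The gain concerns only the shape, since the determinant lies in a flat direction. The constants have not been made explicit, and the truncated loss does not describe how large the error is when one observation dominates. We do not claim that the powers of $\omega$ and $\ell$ in Theorem~\ref{thm:aniso} are sharp.

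%========================================================================
\appendix
\section{Auxiliary definitions and results}
\label{sec:aux}

\subsection{A resolvent form of the estimating equation}

In this subsection $Y_1,\dots,Y_n\in\Sym_0(p)$ are arbitrary, and $\|\cdot\|_*$ stands for either the Frobenius or the operator norm. Put
\[
D=n+\Big\|\sum_i\abs(Y_i)\Big\|,\qquad \Pi A=\tfrac12(A+A')^\circ .
\]
For $\Delta\in\Sym_0(p)$ with $\|\Delta\|\le1/4$, define $\Psi$ and $N$ by
\[
\Psi(\Delta)=\Pi\sum_i\log\big((I+\Delta)^{-1}e^{Y_i}\big)=S-H\Delta-N(\Delta).
\]
Note that $N(0)=0$.

\begin{lem}
\label{lem:resolvent}
\begin{enumerate}
\item[(a)] $\Psi(\Delta)=0$ if and only if $I+\Delta$ is a multiple of $e^\Theta$.
\item[(b)] If $\|\Delta\|,\|\tilde\Delta\|\le\delta\le1/4$, then
\[
\|H\Delta\|_*\le CD\|\Delta\|_*,\qquad \|N(\Delta)-N(\tilde\Delta)\|_*\le CD\delta\|\Delta-\tilde\Delta\|_* .
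\]
\item[(c)] $\|e^{-tH}B\|\le\|B\|$ for all $t\ge0$ and $B\in\Sym(p)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G=I+\Delta$ and $\Gamma(\Delta)=\sum_i\log(G^{-1}e^{Y_i})$. Then $\Gamma(\Delta)=G^{-1/2}WG^{1/2}$ with $W=\sum_i\log(G^{-1/2}e^{Y_i}G^{-1/2})$. In an eigenbasis of $G$, the symmetric part of $\Gamma(\Delta)$ is obtained by multiplying the entries of $W$ by positive numbers, equal to one on the diagonal. So $\Psi(\Delta)=0$ exactly when $W=ntI$ for some $t$, that is, when $e^tG$ solves \eqref{eq:karcher} for the matrices $e^{Y_i}$. This proves (a).

For the rest of the proof $\Delta$ need not be traceless. Write $\sint$ for $\sum_i\int_0^\infty du$, and for $\|\Delta\|\le1/2$ define
\[
T^\pm_{iu}=(I+e^ue^{\mp Y_i})^{-1},\quad V^\pm_{iu}=\big((T^\pm_{iu})^{-1}+\Delta\big)^{-1},\quad \Phi_\pm(\Delta)=\sint V^\pm,\quad A_\pm(\Delta)=\Phi_\pm(\Delta)(I+\Delta).
\]
The identity
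\[
\log z=\int_0^\infty\big[(1+e^uz^{-1})^{-1}-(1+e^uz)^{-1}\big]du
\]
applies to $G^{-1}e^{Y_i}$, which is similar to a PD matrix. It gives
\begin{equation}
\label{eq:resolvent}
\Gamma(\Delta)=A_+(\Delta^\sharp)'-A_-(\Delta),\qquad \Delta^\sharp=G^{-1}-I,
\end{equation}
where $\|\Delta^\sharp\|\le\frac43\|\Delta\|$ for $\|\Delta\|\le1/4$.

Fix a sign and drop the indices. In the semidefinite order, $\sint T=\sum_i\log(I+e^{\pm Y_i})\le DI$. Since $T^{-1}\ge I$, we have $0<V\le2T\le2I$. Also $V-T=-V\Delta T=-T\Delta V$. Therefore
\begin{equation}
\label{eq:squares}
T^2\le T,\qquad V^2\le4T,\qquad (V-T)^2=T\Delta V^2\Delta T\le4\|\Delta\|^2T.
\end{equation}
For families $P,Q$ of symmetric matrices, a fixed matrix $B$ and any family $B_{iu}$, the Cauchy--Schwarz inequality gives
\begin{align}
\big\|\sint PBQ\big\|_*&\le\big\|\sint P^2\big\|^{1/2}\big\|\sint Q^2\big\|^{1/2}\|B\|_*,\label{eq:cs1}\\
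\big|\sint PB_{iu}\big|&\le\big\|\sint P^2\big\|^{1/2}\big(\sint|B_{iu}|^2\big)^{1/2}.\label{eq:cs2}
\end{align}

The derivative of $\Phi$ at $\Delta$ is $B\mapsto-\sint VBV$, and $VBV-TBT=(V-T)BV+TB(V-T)$. By \eqref{eq:squares} and \eqref{eq:cs1}, this derivative has norm at most $4D$ and differs from the derivative at $0$ by at most $CD\|\Delta\|$, as an operator for $\|\cdot\|_*$. Moreover $\|\Phi(\Delta)\|\le2D$ and $\|\Phi(\Delta)-\Phi(0)\|\le4D\|\Delta\|$. The derivative of $\Delta^\sharp$ is $B\mapsto-G^{-1}BG^{-1}$. By the product and chain rules in \eqref{eq:resolvent}, the derivative of $\Gamma$ has norm at most $CD$ and differs from its value at $0$ by at most $CD\|\Delta\|$.

It remains to identify the derivative at $0$. In an eigenbasis of $Y$, the derivative of $\log(G^{-1}e^Y)$ in direction $B$ has entries $-B_{jk}\,x/(e^x-1)$, where $x=y_j-y_k$. The even part of $x/(e^x-1)$ is $\varphi(x)$. So the symmetric part of the derivative of $\Gamma$ at $0$ is $-HB$, and (b) follows by integrating along a segment.

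Computing the same derivative from \eqref{eq:resolvent} shows that
\[
-HB=\sum_\pm\sint T^\pm BT^\pm-\tfrac12(JB+BJ),\qquad J=\sum_\pm\sint T^\pm .
\]
Each of the two terms generates a semigroup that preserves positive semidefiniteness. By the Lie product formula, so does $-H$. Since $e^{-tH}I=e^{-nt}I$, (c) follows.
\end{proof}

We also need the dependence on the eigenvectors. For tuples $U,\tilde U$ of orthogonal matrices, let $d(U,\tilde U)^2=\sum_i|U_i-\tilde U_i|^2$.

\begin{lem}
\label{lem:rotation}
Let $Y_i=U_i\Lambda_iU_i'$ and $\tilde Y_i=\tilde U_i\Lambda_i\tilde U_i'$, with $\|\Lambda_i\|\le b$. Mark with a tilde the objects built from the $\tilde Y_i$. Put $d=d(U,\tilde U)$, $D_*=\max(D,\tilde D)$ and $F(\Delta)=H\Delta+N(\Delta)$. Then for $\Delta\in\Sym_0(p)$ with $\|\Delta\|\le1/4$,
\begin{gather*}
|S-\tilde S|\le\Big(\big\|{\textstyle\sum_i}Y_i^2\big\|^{1/2}+\big\|{\textstyle\sum_i}\tilde Y_i^2\big\|^{1/2}\Big)d,\\
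|F(\Delta)-\tilde F(\Delta)|+|H\Delta-\tilde H\Delta|\le C\|\Delta\|\sqrt{bD_*}\,d .
\end{gather*}
\end{lem}

\begin{proof}
Let $O_i=U_i\tilde U_i'$, so that $|O_i-I|=|U_i-\tilde U_i|$. For any real function $f$,
\begin{equation}
\label{eq:rotate}
f(Y_i)-f(\tilde Y_i)=f(Y_i)(I-O_i)+(O_i-I)f(\tilde Y_i).
\end{equation}
With $f(y)=y$, \eqref{eq:cs2} and its transpose give the first claim. With $f(y)=\log[(1+e^{\pm y})/2]$, for which $f(Y_i)^2\le Y_i^2\le b\abs(Y_i)$, they give
\begin{equation}
\label{eq:phi0}
|\Phi(0)-\tilde\Phi(0)|\le2\sqrt{bD_*}\,d .
\end{equation}
Next, $\|T_{iu}-(1+e^u)^{-1}I\|\le g(u):=(1+e^{u-b})^{-1}-(1+e^{u+b})^{-1}$, where $g\le1$ and $\int_{-\infty}^\infty g=2b$. Hence \eqref{eq:rotate} gives $\sint|T-\tilde T|^2\le8bd^2$. The resolvent identity reads $V-\tilde V=(I-V\Delta)(T-\tilde T)(I-\Delta\tilde V)$, so
\[
(V-T)-(\tilde V-\tilde T)=-V\Delta(T-\tilde T)(I-\Delta\tilde V)-(T-\tilde T)\Delta\tilde V .
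\]
Each term has $V$ or $\tilde V$ as an outer factor. By \eqref{eq:squares} and \eqref{eq:cs2},
\begin{equation}
\label{eq:phi1}
\big|[\Phi(\Delta)-\Phi(0)]-[\tilde\Phi(\Delta)-\tilde\Phi(0)]\big|\le C\|\Delta\|\sqrt{bD_*}\,d\qquad(\|\Delta\|\le1/2).
\end{equation}
Now $A(\Delta)-A(0)=[\Phi(\Delta)-\Phi(0)](I+\Delta)+\Phi(0)\Delta$ and $F(\Delta)=\Pi[\Gamma(0)-\Gamma(\Delta)]$. So \eqref{eq:resolvent}, \eqref{eq:phi0} and \eqref{eq:phi1} give the bound for $F$. Replacing $\Delta$ by $t\Delta$, dividing by $t$ and letting $t\to0$ gives the bound for $H$.
\end{proof}

\subsection{Concentration for random rotations}

Changing the sign of a column of $U_i$ does not change $Y_i$, so we take $U=(U_1,\dots,U_n)$ to be Haar distributed on $SO(p)^n$. For the metric $d$, this measure satisfies a logarithmic Sobolev inequality with constant $C/p$ (\citealp[Chapter~5]{Meckes:2019}; for $p=2$ it is the inequality on the circle, tensorized). Consequently ${\rm Var}f\le(C/p)\E|\nabla f|^2$ for smooth $f$, and $\P(|f-\E f|\ge x)\le2e^{-cpx^2}$ for $1$-Lipschitz $f$. The next two lemmas are standard.

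\begin{lem}
\label{lem:conc}
Let $f$ be $\lambda$-Lipschitz on a closed set $\G\subset SO(p)^n$, and suppose that $\P(\G\cap\{f\le m\})\ge1/4$. Then for $x\ge1$,
\[
\P\big(\G\cap\{f>m+C\lambda\sqrt{x/p}\}\big)\le e^{-x}.
\]
\end{lem}

\begin{proof}
The distance $h$ to $\G\cap\{f\le m\}$ is $1$-Lipschitz and vanishes with probability at least $1/4$, so $\E h\le C/\sqrt p$. Apply the tail bound to $h$, and use $f\le m+\lambda h$ on $\G$.
\end{proof}

\begin{lem}
\label{lem:sum}
For nonrandom $B_i\in\Sym_0(p)$ and $r\ge1$, with probability at least $1-e^{-rp}/10$,
\[
\Big\|\sum_iU_iB_iU_i'\Big\|\le C\Big(\frac rp\sum_i|B_i|^2\Big)^{1/2}+Cr\max_i\|B_i\| .
\]
\end{lem}

\begin{proof}
Fix a unit vector $z$ and let $g\sim N(0,I_p)$. The vector $U_i'z$ is distributed as $g/|g|$, which is independent of $|g|$. By Jensen's inequality,
\[
\E\exp(t\,z'U_iB_iU_i'z)\le\E\exp(t\,g'B_ig/p)\le\exp(2t^2|B_i|^2/p^2)\qquad\text{if }4|t|\,\|B_i\|\le p.
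\]
Chernoff's bound gives $|\sum_iz'U_iB_iU_i'z|\le Cp^{-1}\{(x\sum_i|B_i|^2)^{1/2}+x\max_i\|B_i\|\}$ outside an event of probability $2e^{-x}$. Take $x=Crp$ and a union bound over a $1/4$-net of the sphere with at most $9^p$ points.
\end{proof}

%========================================================================
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:linear}}

Condition on $\Lambda$ and assume $b>0$, the other case being trivial. By \eqref{eq:kappa}, $\rho\le3\eps\kappa$. Apply Lemma~\ref{lem:sum} to $\Lambda_i$, to $\abs(\Lambda_i)^\circ$ and to $(\Lambda_i^2)^\circ$. The second application gives $D\le n+\sum_ia_i+C\rho\le5\kappa+C\eps\kappa$, and the third gives $\|\sum_iY_i^2\|\le v^2+Cb\rho$. Thus, for an absolute constant $C_1$ and small $c$, the event
\[
\G_1=\Big\{\|S\|\le C_1\rho,\quad D\le6\kappa,\quad \big\|{\textstyle\sum_i}Y_i^2\big\|\le C_1\rho^2/r\Big\}
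\]
has probability at least $1-\frac3{10}e^{-rp}$.

\subsubsection{The sample Hessian is nearly scalar}

Define the self-adjoint operator $LB=(H-\kappa)B^\circ/\kappa$ on $\Sym(p)$. On $\G_1$, Lemma~\ref{lem:resolvent}(b) gives $\|LB\|\le C\|B\|$. For fixed $B$, independence and $0\le H_{Y_i}-1\le b$ give
\[
\E|LB|^2\le\frac1{\kappa^2}\sum_i\E|(H_{Y_i}-1)B^\circ|^2\le\frac b{\kappa^2}\sum_i(\kappa_i-1)|B|^2\le\eps^2|B|^2 .
\]

Let $\mathcal M_k$ be the set of symmetric matrices of rank at most $k$ and operator norm at most one, and fix $B\in\mathcal M_k$. By Markov's inequality, $\P(\G_1\cap\{|LB|\le2\eps\sqrt k\})\ge1/4$. By Lemma~\ref{lem:rotation}, the function $U\mapsto|LB|$ is Lipschitz on $\G_1$ with constant $C\sqrt{b/\kappa}=C\eps/\sqrt r$. Discretizing eigenvalues and eigenvectors shows that $\mathcal M_k$ contains a $1/4$-net for the operator norm with at most $e^{Ckp}$ elements. Apply Lemma~\ref{lem:conc} to each element, with $x$ a large multiple of $rkp$. Outside a subset of $\G_1$ of probability $e^{-rp}/10$, we get $|LB|\le C\eps\sqrt k$ on the $k$th net, for all $1\le k\le p$.

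The difference between an element of $\mathcal M_k$ and a nearest net point has rank at most $2k$, so it is a sum of two elements of $\frac14\mathcal M_k$. The supremum of $|LB|$ over $\mathcal M_k$ is therefore at most twice its maximum over the net. Hence the event $\G$ on which $\G_1$ holds together with
\begin{equation}
\label{eq:restricted}
|LB|\le C\eps\sqrt k\qquad\text{for all }1\le k\le p\text{ and }B\in\mathcal M_k
\end{equation}
has probability at least $1-\frac4{10}e^{-rp}$.

Work on $\G$ and take any $B\in\Sym(p)$. Number its eigenvalues in order of decreasing modulus. Write $B=\sum_{j\ge0}B_j$, where $B_j$ is the spectral part with indices in $[2^j,2^{j+1})$. Then $B_j$ has rank at most $2^j$, and $\beta_j=2^{j/2}\|B_j\|$ satisfies $\sum_j\beta_j^2\le2|B|^2$. For $l\le j$ we have the two bounds
\[
|\langle B_l,LB_j\rangle|\le C\eps\beta_l\beta_j,\qquad |\langle B_l,LB_j\rangle|\le2^l\|B_l\|\,\|LB_j\|\le C2^{-(j-l)/2}\beta_l\beta_j .
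\]
Their geometric mean is $C\sqrt\eps\,2^{-(j-l)/4}\beta_l\beta_j$. Since $L$ is self-adjoint, summing over all $j,l$ gives $|\langle B,LB\rangle|\le C\sqrt\eps|B|^2$, and hence
\begin{equation}
\label{eq:gap}
|LB|\le C\sqrt\eps\,|B|\qquad\text{for all }B\in\Sym(p).
\end{equation}

\subsubsection{A constrained solution}

Let $\delta=2C_1\rho/\kappa\le C\eps$, which is at most $1/4$ for small $c$. Let $\mathcal B=\{\Delta\in\Sym_0(p):\|\Delta\|\le\delta\}$, and let $\chi$ be the Frobenius projection onto this closed convex set. It is $1$-Lipschitz and commutes with orthogonal conjugation. Write
\[
\Psi(\Delta)=S-\kappa\Delta-\mathcal E(\Delta),\qquad \mathcal E(\Delta)=\kappa L\Delta+N(\Delta).
\]
On $\G$, by \eqref{eq:gap} and Lemma~\ref{lem:resolvent}(b), $\mathcal E$ is Lipschitz on $\mathcal B$ in Frobenius norm with constant $C\sqrt\eps\,\kappa\le\kappa/2$. So there is a unique $\Delta=\Delta(U)\in\mathcal B$ with
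\begin{equation}
\label{eq:fixed}
\Delta=\chi\big([S-\mathcal E(\Delta)]/\kappa\big).
\end{equation}

Take $U,\tilde U\in\G$ at distance $d$, with solutions $\Delta,\tilde\Delta$. Lemma~\ref{lem:rotation} gives
\begin{equation}
\label{eq:lip1}
|S-\tilde S|\le\frac{C\rho d}{\sqrt r},\qquad |\mathcal E(\tilde\Delta)-\tilde{\mathcal E}(\tilde\Delta)|\le C\delta\sqrt{b\kappa}\,d\le\frac{C\eps\rho d}{\sqrt r}.
\end{equation}
Subtracting the two equations \eqref{eq:fixed} and absorbing the term $|\mathcal E(\Delta)-\mathcal E(\tilde\Delta)|\le\kappa|\Delta-\tilde\Delta|/2$, we obtain
\begin{equation}
\label{eq:lip2}
\kappa|\Delta-\tilde\Delta|\le C\rho d/\sqrt r .
\end{equation}

\subsubsection{The constraint is inactive}

Put $R=\mathcal E(\Delta)$ and $\tilde R=\tilde{\mathcal E}(\tilde\Delta)$. For a unit vector $z$,
\[
|z'(R-\tilde R)z|\le\kappa|L(zz')|\,|\Delta-\tilde\Delta|+|N(\Delta)-N(\tilde\Delta)|+|\mathcal E(\tilde\Delta)-\tilde{\mathcal E}(\tilde\Delta)|\le\frac{C\eps\rho d}{\sqrt r}.
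\]
Here we used \eqref{eq:restricted} with $k=1$, Lemma~\ref{lem:resolvent}(b), \eqref{eq:lip1} and \eqref{eq:lip2}.

Conjugating all the $Y_i$ by a fixed $Q\in O(p)$ preserves their joint law and the event $\G$. By uniqueness in \eqref{eq:fixed}, it replaces $R$ by $QRQ'$. Any two unit vectors $z,w$ are interchanged by some such $Q$. So $f=z'Rz-w'Rw$ is symmetrically distributed on $\G$, and $\P(\G\cap\{f\le0\})\ge\P(\G)/2\ge1/4$.

Apply Lemma~\ref{lem:conc} with $x=Crp$ to all pairs $z,w$ from a $1/8$-net of the sphere with at most $17^p$ points. Since $R$ is traceless, $\|R\|\le\osc(R)$, and so the maximum of $f$ over these pairs is at least $\osc(R)/2$. Thus, with probability at least $1-e^{-rp}$, the event $\G$ holds and $\|R\|\le C\eps\rho$.

In that case $\|S-R\|\le(C_1+C\eps)\rho\le\kappa\delta$ for small $c$. The projection in \eqref{eq:fixed} then has no effect, so $\kappa\Delta=S-R$, that is, $\Psi(\Delta)=0$. By Lemma~\ref{lem:resolvent}(a), $\Theta=[\log(I+\Delta)]^\circ$, whence
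\begin{equation}
\label{eq:log}
\|\Theta-\Delta\|\le2\|\Delta\|^2,\qquad|\Theta-\Delta|\le\|\Delta\|\,|\Delta| .
\end{equation}
It follows that $\|\kappa\Theta-S\|\le\|R\|+2\kappa\delta^2\le C\eps\rho$. Finally, $\mathcal E(0)=0$ gives $|R|\le C\sqrt\eps\,\kappa|\Delta|$. So $\kappa|\Delta|\le2|S|$ and $|\kappa\Theta-S|\le C\sqrt\eps\,|S|$. \qed

\subsection{Proof of Theorem \ref{thm:order}}

Condition on $\Lambda$ and assume $b>0$. Let $r_0=c^2\kappa/b$, with the constant $c$ of Theorem~\ref{thm:linear}. If $r_0<1$, the upper bound is trivial. Otherwise $\P\{\dH(\Xo,M)>Cr(v+b)/\kappa\}\le e^{-r}$ for $1\le r\le r_0$. Integrating bounds the expectation by $C(v+b)/\kappa+e^{-r_0}$, and $e^{-r_0}\le1/r_0\le Cb/\kappa$.

For the lower bound, we first show that every sample satisfies
\begin{equation}
\label{eq:lower}
\dH(\Xo,M)\ge c\|S\|/D .
\end{equation}
Since $\|S\|\le D$, we may assume $\dH(\Xo,M)\le1/5$. Let $I+\Delta$ be the multiple of $e^\Theta$ with trace $p$. Then $\|\Delta\|\le\frac54\dH(\Xo,M)\le1/4$, and Lemma~\ref{lem:resolvent} gives $\|S\|=\|H\Delta+N(\Delta)\|\le CD\|\Delta\|$. This proves \eqref{eq:lower}.

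The $Y_i$ are independent and centered. So $\E\|S\|^2\ge\E|S|^2/p=v^2$, and $\E\|S\|^2\ge b^2$ by Jensen's inequality conditionally on the largest summand. Lemma~\ref{lem:sum} gives $\E\|S\|^4\le C(v+b)^4$. By the Paley--Zygmund inequality, $\|S\|\ge c(v+b)$ with probability at least an absolute constant $c_1>0$. Lemma~\ref{lem:sum} and \eqref{eq:kappa} also give $\E D\le5\kappa+C(v+b)\le C(\kappa+b)$, so $D\le C(\kappa+b)$ with probability at least $1-c_1/2$. Hence, with probability at least $c_1/2$,
\[
\dH(\Xo,M)\ge c\,\frac{v+b}{\kappa+b}\ge\frac c2\min\Big\{1,\frac{v+b}\kappa\Big\}.
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:lln}}

Part (a) follows from Theorem~\ref{thm:order} and $v/\kappa\le2\sqrt{b/\kappa}$. For (b), let $\zeta_i=1+\|Y_i\|$. For fixed $p$, \eqref{eq:kappa} shows that $\kappa_i/\zeta_i$ is bounded above and below. The condition in (a) thus says that $\max_i\zeta_i/\sum_i\zeta_i\to0$ in probability. For positive i.i.d. variables this holds if and only if $\E[\zeta_1;\zeta_1\le x]$ is slowly varying \citep{OBrien:1980}. That is equivalent to the same property for $\xi$. \qed

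\subsection{Proof of Corollary \ref{cor:clt}}

By conditioning and passing to subsequences, we may take $\Lambda$ nonrandom with $b/v\to0$. By the Cram\'er--Wold device, it suffices to treat one $A\in\Sym_0(p)$ with $|A|=1$. Schur's lemma shows that any random $Z\in\Sym_0(p)$ with a conjugation-invariant law has $\E\langle A,Z\rangle^2=\E|Z|^2/(q-1)$. In particular, $\langle A,S\rangle$ has variance $\tau^2=pv^2/(q-1)\ge v^2/p$.

The variables $f_i=\langle A,Y_i\rangle$ are independent, centered and $2b$-Lipschitz in $U_i$. The Poincar\'e inequality, applied to $f_i$ and $f_i^2$, gives $\E f_i^4\le C(b^2/p)\E f_i^2$. So $\tau^{-4}\sum_i\E f_i^4\le Cb^2/v^2\to0$, and Lyapunov's theorem gives $\langle A,S\rangle/\tau\Rightarrow N(0,1)$.

By \eqref{eq:kappa}, $b/\kappa\le4b^2/v^2\to0$. Let $r\to\infty$ slowly enough that $\eps\to0$. The event $\{|\kappa\Theta-S|\le C\sqrt\eps|S|\}$ is conjugation-invariant, and its probability tends to one by Theorem~\ref{thm:linear}. Taking $Z$ to be $\kappa\Theta-S$ times its indicator gives $\E\langle A,Z\rangle^2\le C\eps\tau^2$. This proves the first claim.

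The eigenvalues of the $i$th observed residual are the logarithms of those of $e^{-\Theta/2}e^{Y_i}e^{-\Theta/2}$. By the Courant--Fischer formula, after ordering they differ from the eigenvalues of $Y_i$ by at most $\|\Theta\|$. Since $\varphi$ is $\frac12$-Lipschitz, $|\hat\kappa-\kappa|\le n\|\Theta\|$ and $|\hat v-v|\le\sqrt n\|\Theta\|$. Theorem~\ref{thm:linear} gives $\|\Theta\|=O_P(v/\kappa)=o_P(1)$, and $\kappa\ge n\ge v^2/b^2\to\infty$. Hence $\hat\kappa/\kappa$ and $\hat v/v$ tend to one in probability. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\subsubsection{The two averages}

Here $Y_i$ is distributed as $sW$, with $W$ standard normal in $\Sym_0(p)$. We use the standard facts that $|W|^2\sim\chi^2_{q-1}$ and $\P(\|W\|>C\sqrt p+x)\le e^{-x^2/2}$. They give $\E(v+b)\le2(n\E\|Y_1\|^2)^{1/2}\le C\sigma\sqrt n$. They also give $a_i\ge|Y_i|^2/(p\|Y_i\|)\ge c\sigma$ with probability at least $1/2$. By \eqref{eq:kappa} and Hoeffding's inequality, $\kappa\ge cn\max(1,\sigma)$ outside an event of probability $e^{-cn}\le C/\sqrt n$, and this holds surely if $\sigma\le1$. Theorem~\ref{thm:order} now gives the bound on $\mathcal R(\Xo)$.

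At $M=I$, $\dH(X_{\rm LE},I)$ is distributed as $s\osc(W)/\sqrt n\ge s|W|/\sqrt{np}$. This exceeds $c\sigma/\sqrt n$ with probability at least $1/2$, which gives the bound on $\mathcal R(X_{\rm LE})$.

\subsubsection{The lower bound for all estimators}

By the Jacobian in Theorem~1 of \citet{Schwartzman:2014}, the density of $X_1$ with respect to the congruence-invariant measure $(\det X)^{-(p+1)/2}dX$ is proportional to $e^{-h(y)}$. Here $y$ lists the logarithms of the eigenvalues of $M^{-1}X$, the normalizing constant does not depend on $M$, and
\[
h(y)=\frac{|y|^2}{2s^2}+\sum_{j<k}\log\frac{\sinh[(y_j-y_k)/2]}{(y_j-y_k)/2}.
\]
At $M=I$, the score in direction $B$ is $\langle B,\sum_j\partial_jh(y)u_ju_j'\rangle$, where the $u_j$ are the eigenvectors of $X$. Since $|\partial_jh|\le|y_j|/s^2+p/2$, Schur's lemma shows that the Fisher information on $\Sym_0(p)$ is a scalar
\[
\iota\le\frac{2q/s^2+p^3/2}{q-1}\le\frac{4p}{\min(1,\sigma)^2}.
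\]

Take $M=e^\theta$, with prior $\theta=tW$ and $t^2=\min(1,\sigma)^2/(np)$. The differential of the exponential at $\theta$, followed by congruence with $e^{-\theta/2}$, multiplies entries in an eigenbasis of $\theta$ by $\sinh(x/2)/(x/2)$, where $x$ is a difference of eigenvalues. By equivariance, the Fisher information for $\theta$ is thus at most $\iota e^{2\|\theta\|}$ times the identity. We have $n\iota\le4/t^2$, and $\E e^{2\|\theta\|}\le C$ because $t\sqrt p\le1$. The van Trees inequality \citep{Gill:1995} gives, for every bounded estimator $\tilde\theta$,
\[
\E|\tilde\theta-\theta|^2\ge\frac{(q-1)^2}{(q-1)\,n\iota\,\E e^{2\|\theta\|}+(q-1)/t^2}\ge cw^2,\qquad w^2=(q-1)t^2 .
\]

Given $\hat M$, let $\hat\theta=(\log\hat M)^\circ$. Operator monotonicity of the logarithm gives $\dH(\hat M,M)\ge\osc(\hat\theta-\theta)\ge|\hat\theta-\theta|/\sqrt p$. Let $\tilde\theta$ be the projection of $\hat\theta$ onto the Frobenius ball of radius $kw$ about the origin, with $k\ge2$. Then $\E|\tilde\theta-\theta|^4\le Ck^4w^4$, so the Paley--Zygmund inequality gives $\P(|\tilde\theta-\theta|\ge cw)\ge ck^{-4}$. Moreover $|\hat\theta-\theta|\ge|\tilde\theta-\theta|$ unless $|\theta|>kw$, an event of probability at most $e^{-ck^2}$. Taking $k$ to be a large absolute constant gives $\P\{\dH(\hat M,M)\ge cw/\sqrt p\}\ge c$ under the prior. Since $w/\sqrt p\ge\min(1,\sigma)/\sqrt{2n}$, the lower bound follows. \qed

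\subsection{Proof of Theorem \ref{thm:aniso}}

From $\varphi(y_j-y_k)\le1+(|y_j|+|y_k|)/2$ we get $\langle B,H_YB\rangle\le|B|^2+\tr(\abs(Y)B^2)$. So $\mathcal K\le\omega\gamma$, and in particular $\omega\ge1$.

We use the matrix Bernstein inequality \citep{Tropp:2012}: independent centered self-adjoint $m\times m$ matrices $Z_i$ with $\|Z_i\|\le\beta$ and $\|\sum_i\E Z_i^2\|\le\nu$ satisfy
\[
\P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2}{2\nu+2\beta x/3}\Big).
\]
It applies with $\nu=\beta\omega\gamma$ and $m\le p^2$ to the centered versions of $Y_i$, $\abs(Y_i)$ and $H_{Y_i}$, because $Y_i^2\le\beta\abs(Y_i)$ and $0\le H_{Y_i}-1\le\beta$. With probability at least $1-\alpha$, all three centered sums have norm at most
\[
C(\beta\omega\gamma\ell)^{1/2}=C\gamma\eta/(\omega\ell^2).
\]
Work on this event. For small $c$ it implies $D\le2\omega\gamma$ and $H\ge\gamma/2$ on $\Sym_0(p)$.

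For $B\in\Sym_0(p)$, this gap and Lemma~\ref{lem:resolvent}(c) give
\[
\|H^{-1}B\|\le\int_0^\infty\|e^{-tH}B\|\,dt\le\|B\|\int_0^\infty\min\big(1,\sqrt p\,e^{-t\gamma/2}\big)dt\le\frac{C\ell}\gamma\|B\| .
\]
(The same logarithmic loss appears in the analysis of operator scaling by \citealp{Kwok:2021}.) Hence $Z=H^{-1}S$ satisfies $\|Z\|\le C\eta/(\omega\ell)$.

By Lemma~\ref{lem:resolvent}(b), on the ball $\{\Delta\in\Sym_0(p):\|\Delta\|\le2\|Z\|\}$ the map $\Delta\mapsto Z-H^{-1}N(\Delta)$ is Lipschitz in operator norm with constant $C\ell\omega\|Z\|\le C\eta\le1/2$. It therefore maps the ball into itself and has a fixed point $\Delta$, which satisfies $\Psi(\Delta)=0$. Lemma~\ref{lem:resolvent}(a) and \eqref{eq:log} give $\dH(\Xo,M)\le C\|Z\|$, which is the first bound.

For the second, Lemma~\ref{lem:resolvent}(b) in Frobenius norm and \eqref{eq:log} give
\[
|\Delta-Z|\le\frac2\gamma|N(\Delta)|\le C\eta|\Delta|,\qquad |\Theta-\Delta|\le C\eta|\Delta| .
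\]
Also $|Z-\mathcal K^{-1}S|=|H^{-1}(\mathcal K-H)\mathcal K^{-1}S|\le C\eta|\mathcal K^{-1}S|$. Combining these three inequalities completes the proof. \qed

%========================================================================
\end{document}
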